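# The Number of Optimal Policies Over the Range of the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Summary.** Can every policy of a finite Markov decision model be the only optimal one for some discount factor? If the $N$ states have $k_1,\dots,k_N$ actions, then $\prod k_i-\prod(k_i-1)$ policies always suffice for all discount factors. We show that this bound is attained when all states, with one possible exception, have two actions. In particular, with two actions in every state the exact maximum is $2^N-1$, that is, all policies but one. For $N\ge3$ such a model can even have more optimal intervals than policies. With $k$ actions per state and $N\ge3$, at least $k^{\lfloor N/2\rfloor+1}$ policies can be needed, which is the exact order in $k$ for $N=3$ and $N=4$.

**Zusammenfassung.** In einem Markoffschen Entscheidungsmodell, dessen $N$ Zustände $k_1,\dots,k_N$ Aktionen besitzen, genügen $\prod k_i-\prod(k_i-1)$ Politiken für sämtliche Diskontierungsfaktoren. Die Schranke wird erreicht, wenn alle Zustände bis auf höchstens einen genau zwei Aktionen haben. Bei zwei Aktionen je Zustand ist das Maximum also $2^N-1$. Für drei und vier Zustände wird die Größenordnung in der Anzahl der Aktionen bestimmt.

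## 1. Introduction

Consider a system with *state space* $E=\{1,\dots,N\}$. In state $i$ an action $a$ is taken from an *action set* $A(i)$ with $k_i$ elements. It yields a *reward* $r_{ia}$ and moves the system to state $j$ with *transition probability* $p_{iaj}$.

By a *policy* we always mean a deterministic and stationary one, i.e. a choice $f(i)\in A(i)$ for every $i$. Let $r(f)$ and $P(f)$ be its reward vector and transition matrix. For a *discount factor* $\alpha\in[0,1)$ put

$$v^\alpha(f)=(I-\alpha P(f))^{-1}r(f),\qquad v_i^\alpha=\max_f v_i^\alpha(f),\quad i\in E. \tag{1.1}$$

The policy $f$ is *$\alpha$-optimal* if $v^\alpha(f)=v^\alpha$. It is *strictly $\alpha$-optimal* if, in addition, no other policy is $\alpha$-optimal. For $\alpha>0$ the *interest rate* is $\rho=1/\alpha-1$.

An *optimal interval* is an interval of discount factors throughout which one policy is optimal. Let $M$ be the least number of optimal intervals into which $[0,1)$ can be divided. Let $L$ be the least size of a set of policies that contains an $\alpha$-optimal policy for every $\alpha$. Clearly $L\le M$, and such a set contains every policy that is strictly optimal somewhere.

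The finiteness of $M$ goes back to Blackwell [2]. Smallwood [14] and Hordijk, Dekker and Kallenberg [6] gave procedures for finding the intervals, the latter by a simplex method over the field of rational functions. The operation counts in [6] contain $M$ as a parameter, for which no estimate is given. Feinberg and He [5] study the dependence of the value on $\alpha$. Tasdighi Kalat, Sankaranarayanan and Trivedi [15] compute the discount factors for which a given policy is optimal. Lehrer, Solan and Solan [9] characterize the possible value functions when the number of states is unrestricted. We know of no published determination of the largest $L$ or $M$ for a model of given size.

The example in [6], a version of Howard's taxicab problem [7], has three states with two actions each, and the procedure passes through four of the eight policies. We ask whether, with other data, it could be forced through all of them.

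It cannot. In Sect. 2 we deduce from a known fact of convex geometry that

$$L\le\prod_{i=1}^N k_i-\prod_{i=1}^N(k_i-1). \tag{1.2}$$

For two actions per state this excludes a single policy. Our main result, in Sect. 3, is that nothing more is excluded: (1.2) is attained for all $N$ and $k_1$ when $k_2=\dots=k_N=2$. Section 4 gives lower bounds for larger action sets and for $M$, valid within any prescribed range of discount factors. We do not determine the exact maximum of $L$ when several states have more than two actions.

## 2. Greedy Policies and an Upper Bound

An action $a\in A(i)$ is *greedy* for $x\in\mathbb R^N$ if it maximizes $r_{ia}+\sum_jp_{iaj}x_j$. A policy is greedy for $x$ if all its actions are. It is *strictly greedy* if, moreover, these are the only greedy actions. The following facts are standard (e.g. Derman [4]).

**Theorem 2.1.** *(i) A policy is $\alpha$-optimal if and only if it is greedy for $\alpha v^\alpha$.*

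*(ii) If $f$ is strictly greedy for $\alpha v^\alpha(f)$, then $f$ is strictly $\alpha$-optimal.*

As a geometric statement the next lemma is known. It is a special case both of the region count of Montúfar, Ren and Zhang [12] and of the colorful fractional Helly bound of Bulavka, Goodarzi and Tancer [3]. We include a short proof, whose extremal step follows Wegner [16].

**Lemma 2.2.** *At most $\prod k_i-\prod(k_i-1)$ policies are strictly greedy for some vector.*

*Proof.* The case $N=1$ is trivial, so let $N\ge2$. Adding a constant to all components of $x$ does not change the greedy actions. We may therefore work in the $(N-1)$-dimensional Euclidean space $\{x\mid x_1=0\}$.

Let $S$ be the set of policies in question. For $f\in S$ choose a point $x(f)$ for which $f$ is strictly greedy, and put

$$C_{ia}=\operatorname{conv}\{x(f)\mid f\in S,\ f(i)=a\},\qquad C(f)=\bigcap_i C_{if(i)}.$$

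On $C_{ia}$ the action $a$ is the only greedy action in state $i$. Hence, for fixed $i$, the sets $C_{ia}$ are pairwise disjoint. For $f\in S$ the set $C(f)$ is nonempty, compact and convex.

Let $Z$ be the space of real functions $c$ on the set of all policies whose values sum to zero whenever the action in one state runs through its action set and the other actions are held fixed. This space is the tensor product of the spaces of zero-sum vectors on $A(1),\dots,A(N)$. Hence $\dim Z=\prod(k_i-1)$.

Suppose that some nonzero $c\in Z$ has its support in $S$. Choose $f$ in the support such that the distance $d$ from the origin to $C(f)$ is maximal, and let $x\in C(f)$ have norm $d$. Let $B$ be the open ball of radius $d$ about the origin, which is empty if $d=0$.

The $N+1$ convex sets $B,C_{1f(1)},\dots,C_{Nf(N)}$ have no common point. By Helly's theorem, some $N$ of them have no common point. Since $C(f)\ne\emptyset$, the ball is one of these. Thus, for some $i$, the set $D=\bigcap_{j\ne i}C_{jf(j)}$ misses $B$. A convex set has at most one point nearest to the origin, so $x$ is the only point of $D$ with norm at most $d$.

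Because $c\in Z$, the support contains a policy $f'$ which differs from $f$ in state $i$ only. The set $C(f')$ lies in $D$ and, by the choice of $f$, contains a point of norm at most $d$. Hence $x\in C_{if(i)}\cap C_{if'(i)}$, a contradiction.

Consequently, restriction to the complement of $S$ is injective on $Z$, and this complement has at least $\dim Z$ elements. $\square$

**Theorem 2.3.** *Inequality (1.2) holds for every model.*

*Proof.* Number the actions in each state. For each $\alpha$, take in every state the first action that is greedy for $\alpha v^\alpha$. By Theorem 2.1(i) this gives an $\alpha$-optimal policy.

For each of the finitely many policies so obtained, fix one vector $\alpha v^\alpha$ from which it arises. Keep these vectors and replace $r_{ia}$ by $r_{ia}-\varepsilon a$. For small $\varepsilon>0$ each of the policies becomes strictly greedy for its vector. Now apply Lemma 2.2 to the modified rewards. $\square$

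## 3. Models Which Attain the Bound

Lemma 2.2 allows $x$ to be any vector, whereas $\alpha v^\alpha$ runs along a single curve. To attain (1.2), this curve has to visit every region in which some policy is strictly greedy. We first reduce the design of such a curve to a triangular recursion (Sect. 3.1) and then give the recursion (Sect. 3.2). Section 3.3 contains an example with three states, and Sect. 3.4 relates the construction to earlier ones.

### 3.1. Cascades

A *cascade* with action sets $A(1),\dots,A(N)$ consists of

(i) for every $i$ and $a\in A(i)$, an affine function $\ell_{ia}(y)$ of the variables $y_{i+1},\dots,y_N$, with coefficients of arbitrary sign (a constant if $i=N$),

(ii) for every $i\ge2$ and $a\in A(i)$, a number $q_{ia}\in(0,1]$.

For $\rho>0$ we define $y_N,y_{N-1},\dots,y_2$ successively by

$$y_i=\max_{a\in A(i)}\frac{\ell_{ia}(y)}{\rho+q_{ia}}. \tag{3.1.1}$$

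These are continuous functions of $\rho$. An equivalent equation, with the same maximizing actions, is

$$\rho y_i=\max_{a\in A(i)}\{\ell_{ia}(y)-q_{ia}y_i\}. \tag{3.1.2}$$

A state $i\ge2$ *selects* $a$ at $\rho$ if $a$ is the only maximizer in (3.1.1). State 1 selects $a$ if $a$ is the only maximizer of $\ell_{1a}(y)$. The cascade selects the policy $f$ if every state $i$ selects $f(i)$.

**Lemma 3.1.1.** *Suppose that a cascade selects $f_1,\dots,f_m$ at $\rho_1,\dots,\rho_m$ respectively. Then there is a decision model with the same states and actions, and with positive transition probabilities, in which $f_l$ is strictly optimal at interest rate $\rho_l$, $1\le l\le m$.*

*Proof.* Write $\ell_{ia}(y)=c_{ia}+\sum_jb_{iaj}y_j$, where $b_{iaj}=0$ for $j\le i$, and put $q_{1a}=1$. Fix $\theta>0$ with $N\theta<\min q_{ia}$. For $\varepsilon>0$ define

$$r_{ia}=\varepsilon^{1-i}c_{ia},\qquad p_{iaj}=\theta+(1-q_{ia})\delta_{ij}+\varepsilon^{j-i}b_{iaj}\quad(j\ge2),\qquad p_{ia1}=1-\sum_{j\ge2}p_{iaj},$$

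with $\delta_{ij}$ the Kronecker symbol. As $\varepsilon\downarrow0$, the limit of $p_{iaj}$ is at least $\theta$ for $j\ge2$, and $p_{ia1}\to q_{ia}-(N-1)\theta>0$. So these are positive transition probabilities when $\varepsilon$ is small.

Fix $l$, and let $f=f_l$, $\rho=\rho_l$ and $\alpha=1/(1+\rho)$. Put

$$x=\alpha v^\alpha(f),\qquad w_i=\varepsilon^{i-1}(x_i-x_1),\qquad \gamma=\rho x_1-\theta\sum_{j\ge2}(x_j-x_1).$$

Using $v^\alpha(f)=(1+\rho)x$ and $\sum_jp_{iaj}x_j=x_1+\sum_{j\ge2}p_{iaj}(x_j-x_1)$, we find for all $i$ and $a$ that

$$\varepsilon^{i-1}\Big(r_{ia}+\sum_jp_{iaj}x_j-v_i^\alpha(f)\Big)=\ell_{ia}(w)-(\rho+q_{ia})w_i-\varepsilon^{i-1}\gamma. \tag{3.1.3}$$

For $a=f(i)$ the left side is zero. Since $w_1=0$, this gives $N$ linear equations for $\gamma,w_2,\dots,w_N$, whose coefficients are polynomials in $\varepsilon$. At $\varepsilon=0$ the unknown $\gamma$ occurs in the first equation only, and the system is triangular with nonzero diagonal. As the cascade selects $f$, its solution is then $w_i=y_i$ for $i\ge2$ and $\gamma=\ell_{1f(1)}(y)$. Hence $w$ and $\gamma$ converge to these values as $\varepsilon\downarrow0$.

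For $a\ne f(i)$ the right side of (3.1.3) therefore has a negative limit. By Theorem 2.1(ii), $f$ is strictly $\alpha$-optimal for all small $\varepsilon$. There are finitely many $l$, so one $\varepsilon$ serves for all of them. $\square$

### 3.2. The Construction

**Theorem 3.2.1.** *Let $N\ge1$, let $k_1=k\ge1$, and let $k_2=\dots=k_N=2$. There is a model with positive transition probabilities in which $k2^{N-1}-(k-1)$ policies are each strictly optimal for some discount factor. Thus (1.2) is attained. In particular, the maximum of $L$ over all models with $N$ states and two actions per state is $2^N-1$.*

*Proof.* We may assume $N\ge2$. Let $A(1)$ be a set of $k$ numbers in $(-2,2)$, and let $A(i)=\{0,1\}$ for $i\ge2$. Put $H=2^{N+1}$, and let $y_{N+1}$ denote the constant $2^N$. For $0<\tau<1$ consider the cascade

$$y_i=\max\Big\{\frac{y_{i+1}-2^{i-1}}{\rho+1},\ \ \frac{\tau^{i-1}\,(2H-y_{i+1}-2^{i-1})}{\rho+\tau^{i-1}}\Big\},\qquad 2\le i\le N, \tag{3.2.1}$$

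where the first term belongs to action 0 and the second to action 1. For $t\in A(1)$ let

$$\ell_{1t}(y)=2t(y_2-H)-t^2=(y_2-H)^2-(y_2-H-t)^2 .$$

State 1 thus selects the element of $A(1)$ nearest to $y_2-H$, provided that it is unique.

Let $f$ be a policy with $f(i)=1$ for some $i\ge2$, and let $n$ be the largest such $i$. Define

$$s_2=f(1),\qquad s_{i+1}=(-1)^{f(i)}(s_i+2^{i-1}),\quad 2\le i<n.$$

By induction $|s_i|<2^{i-1}$. Hence $|s_{i+1}|=s_i+2^{i-1}>0$, and $s_{i+1}$ is positive if and only if $f(i)=0$. Since $H\ge2^{n+1}$, the number

$$\varphi=\frac{H+s_n}{2H-3\cdot2^{n-1}}$$

lies in $(0,1)$. Take $\rho=\tau^{n-1}(1-\varphi)/\varphi$ and let $\tau\downarrow0$. Then $\rho\to0$. The factor $\tau^{i-1}/(\rho+\tau^{i-1})$ tends to 0 for $i>n$, equals $\varphi$ for $i=n$, and tends to 1 for $i<n$. Downward induction on $i$ gives the following limits in (3.2.1).

| State | Action 0 | Action 1 | $y_i$ |
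|---|---|---|---|
| $i>n$ | $2^{i-1}$ | $0$ | $2^{i-1}$ |
| $i=n$ | $2^{n-1}$ | $H+s_n$ | $H+s_n$ |
| $2\le i<n$ | $H+s_{i+1}-2^{i-1}$ | $H-s_{i+1}-2^{i-1}$ | $H+s_i$ |

In each row the limit for action $f(i)$ is strictly the larger one. Moreover, $y_2-H\to s_2=f(1)$. So for all small $\tau$ the cascade selects $f$ at this $\rho$. This accounts for $k(2^{N-1}-1)$ policies.

Finally take $\rho=\tau^{1/2}$. Now the first row of the table applies to every $i\ge2$, and $y_2-H\to2-H<-2$. For small $\tau$ the cascade selects action 0 in all states $i\ge2$ and the least element of $A(1)$ in state 1. This is one further policy.

Fix $\tau$ small enough for all these $k(2^{N-1}-1)+1$ policies, and apply Lemma 3.1.1. $\square$

### 3.3. An Example

The following model has the size of the example in [6].

| State $i$ | Action $a$ | $p_{ia1}$ | $p_{ia2}$ | $p_{ia3}$ | Reward $r_{ia}$ |
|---|---|---|---|---|---|
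| 1 | 0 | 0.98 | 0.01 | 0.01 | 0 |
| | 1 | 0.99 | 0 | 0.01 | 0.9 |
| 2 | 0 | 0.98 | 0 | 0.02 | 50 |
| | 1 | 0.20 | 0.80 | 0 | 40 |
| 3 | 0 | 0.99 | 0 | 0.01 | 1000 |
| | 1 | 0 | 0 | 1 | 100 |

Write $h_j=x_j-x_1$. Action 1 is the only greedy action in state 1, 2 or 3 if and only if, respectively,

$$h_2<90,\qquad 40h_2>500+h_3,\qquad h_3>10000/11. \tag{3.3.1}$$

The reverse strict inequalities single out action 0. Evaluating $x=\alpha v^\alpha(f)$ gives, to one decimal:

| $\alpha$ | $(f(1),f(2),f(3))$ | $h_2$ | $h_3$ |
|---|---|---|---|
| 0.20 | (1, 0, 0) | 10.2 | 199.8 |
| 0.80 | (1, 1, 0) | 69.1 | 799.3 |
| 0.90 | (0, 1, 0) | 96.6 | 899.1 |
| 0.92 | (0, 1, 1) | 100.3 | 1021.0 |
| 0.96 | (1, 1, 1) | 82.4 | 1918.1 |
| 0.98 | (1, 0, 1) | 80.1 | 3259.0 |
| 0.99 | (0, 0, 1) | 97.3 | 4926.5 |

By (3.3.1) and Theorem 2.1(ii), each of these seven policies is strictly optimal at the listed discount factor. The eighth policy, $(0,0,0)$, is greedy for no vector: it would require $h_2\ge90$, hence $h_3\ge3100$, and also $h_3\le10000/11$.

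### 3.4. Comparison with Parametric Linear Programming

Exponentially long paths of bases are familiar from Klee and Minty [8] and, for programs with a linear parameter, from Murty [13]. Amenta and Ziegler [1] give a common framework for such examples. The map $s\mapsto|s|-c$ in the last row of the table in Sect. 3.2 is a doubling device of the same kind. It is also the folding used by Montúfar et al. [11] for neural networks.

Doubling accounts for exponential growth, but the exact count needs more. The discount factor is not a free parameter of the objective function: it reaches a decision only through differences between the values of the states. A state without a choice, added to generate a parameter, would halve the number of policies available for a given $N$.

In (3.2.1) no state is set aside for this purpose. Each state $n\ge2$ generates the parameter in turn, at interest rates of order $\tau^{n-1}$, and at lower rates the same state acts as a fold. Lemma 3.1.1 supplies the negative coefficients, also without additional states.

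## 4. Larger Action Sets and Returning Policies

The discount factors used in Sect. 3.2 are close to 1. We now work inside an arbitrary compact interval $J\subset(0,\infty)$ of interest rates with positive length, and we write $u=\rho+\frac12$.

A cascade will be specified from state $N$ downwards. Suppose that the states above $i$ have been specified. A *signal* is a function of $\rho$ of the form

$$z=\ell(y)+c/u,$$

where $\ell$ is affine in $y_{i+1},\dots,y_N$ and $c$ is a constant. The signal is *plain* if $c=0$.

A *sweep* of $z$ is a compact subinterval of $J$ with two properties: $z$ is positive at one endpoint and negative at the other, and each specified state selects one and the same action throughout. The list of these actions is the *label* of the sweep.

**Lemma 4.1.** *For $k\ge2$, state $N$ can be given $k$ actions in such a way that some signal has $2k$ disjoint sweeps, each action being the label of two consecutive ones.*

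*Proof.* Let $u_1<\dots<u_k$ be values of $u$ at interior points of $J$, and let $R=2u_k^2$. Put $\ell_{Na}=(R+u_a)^2/R$ and $q_{Na}=\frac12+u_a^2/R$. Then

$$z_0:=1+\frac Ru-y_N=\min_a\Big\{\frac{R+u}{u}-\frac{(R+u_a)^2}{Ru+u_a^2}\Big\}=\min_a\frac{R\,(u-u_a)^2}{u\,(Ru+u_a^2)}.$$

Near $u=u_a$ the action $a$ is selected, and $z_0$ is zero at $u_a$ and positive on both sides. For small $d>0$ the signal $z_0-d$ therefore has two disjoint sweeps near each $u_a$, one on either side. $\square$

**Lemma 4.2.** *Let $k\ge2$. Suppose that the states above $i$ are specified, and that finitely many disjoint sweeps of a signal $z$ are given. Each of the following continuations is possible.*

*a) If $i\ge2$: state $i$ gets two actions, and a new signal has two disjoint sweeps with different labels inside every given sweep.*

*b) If $i\ge3$: states $i$ and $i-1$ get $k$ actions each, and a new plain signal has $2k-1$ disjoint sweeps with different labels inside every given sweep.*

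*c) If $i=2$: states 2 and 1 get $k$ actions each, and the cascade selects at least $2k-1$ different policies in every given sweep.*

*d) If $i=1$ and $z$ is plain: state 1 gets $k$ actions, and the cascade selects $k$ different policies in every given sweep.*

*Proof.* Choose $e>0$ such that $|z|>2ke$ at the endpoints of all given sweeps. Let $W\subset[-2ke,2ke]$ be a compact interval. By continuity, every given sweep contains a compact interval which $z$ maps onto $W$, endpoints to endpoints. We call it a *copy* of $W$. Copies of disjoint intervals are disjoint.

For a finite set $T\subset\mathbb R$ put

$$\Phi_T(s)=\max_{t\in T}\,(2ts-t^2)=s^2-\operatorname{dist}(s,T)^2.$$

The maximum is attained at the points of $T$ nearest to $s$.

Write $z=\ell+c/u$. We say that a state $j$, $2\le j\le i$, *reads $z$ through $T$* if

$$A(j)=T,\qquad \ell_{jt}=1+\eta(2t\ell-t^2),\qquad q_{jt}=\tfrac12-2\eta tc .$$

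Here $\eta>0$ is small, so that $q_{jt}\in(0,1]$. Equation (3.1.2) becomes

$$uy_j=1+\eta\,\Phi_T(\ell+cy_j),$$

and state $j$ selects the point of $T$ nearest to $\ell+cy_j$ when that point is unique. By (3.1.1), $y_j\to1/u$ uniformly on $J$ as $\eta\downarrow0$. Hence

$$\ell+cy_j\to z,\qquad \frac u\eta\Big(y_j-\frac1u\Big)\to\Phi_T(z),\qquad\text{uniformly on }J. \tag{4.1}$$

a) Let state $i$ read $z$ through $T=\{-e,e\}$, so that $\Phi_T(s)=2e|s|-e^2$. The nearest point of $T$ is $-e$ on $[-e,-e/4]$ and $e$ on $[e/4,e]$. On each of these two intervals $\Phi_T$ has opposite signs at the endpoints. By (4.1), for small $\eta$ their copies are sweeps of the signal $y_i-1/u$, with different labels.

b) Let states $i$ and $i-1$ read $z$, with the same $\eta$, through

$$T=\{e,3e,\dots,(2k-1)e\}\quad\text{and}\quad T'=\{2e,4e,\dots,2ke\}$$

respectively. For $1\le m\le2k-1$ let $W_m=[(m+\frac14)e,(m+\frac34)e]$. On $W_m$ the nearest points of $T$ and of $T'$ are unique, and they are $me$ and $(m+1)e$ in some order. The function $\Phi_T-\Phi_{T'}=\operatorname{dist}(\cdot,T')^2-\operatorname{dist}(\cdot,T)^2$ has opposite signs at the endpoints of $W_m$. By (4.1), for small $\eta$ the copies of $W_1,\dots,W_{2k-1}$ are sweeps of the plain signal $y_i-y_{i-1}$, with different labels.

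c) Take $T$, $T'$ and $W_m$ as in b). Let state 2 read $z$ through $T$, and put $A(1)=T'$ and $\ell_{1t}=2t(\ell+cy_2)-t^2$. By (4.1), for small $\eta$ the two states select $me$ and $(m+1)e$, in some order, on each copy of $W_m$.

d) Put $A(1)=T$, with $T$ as in b), and $\ell_{1t}=2t\ell-t^2$. Every given sweep contains, for each $t\in T$, a point with $z=t$. There state 1 selects $t$. $\square$

**Theorem 4.3.** *Let $N\ge3$ and $k\ge2$. For every $J$ there is a model with $N$ states and $k$ actions per state in which the number of policies that are strictly optimal somewhere in $J$ is at least*

$$k(2k-1)^{(N-1)/2}\quad(N\text{ odd}),\qquad k^2(2k-1)^{(N-2)/2}\quad(N\text{ even}).$$

*For $N=3$ and $N=4$ the maximum of $L$ is therefore of exact order $k^{N-1}$ as $k\to\infty$.*

*Proof.* Start with Lemma 4.1 and keep one sweep for each action. If $N$ is odd, apply part b) of Lemma 4.2 $(N-3)/2$ times and then part c). If $N$ is even, apply part b) $(N-2)/2$ times and then part d). The labels remain pairwise different at every stage, so the factors multiply. Lemma 3.1.1 gives the model.

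For the last statement, Theorem 2.3 gives $L\le k^N-(k-1)^N\le Nk^{N-1}$. $\square$

**Theorem 4.4.** *Consider models with $N\ge3$ states and two actions per state.*

*(i) Every such model has $M\le N^2\,2^{N-1}+1$.*

*(ii) For every $J$ there is such a model in which $J$ cannot be divided into fewer than $3\cdot2^{N-1}-2$ optimal intervals. This exceeds the number $2^N$ of policies.*

*Proof.* (i) Let $f$ and $f'$ differ in state $i$ only, and put

$$\Delta(\alpha)=r_{if'(i)}+\alpha\sum_jp_{if'(i)j}v_j^\alpha(f)-v_i^\alpha(f).$$

Then $v^\alpha(f')-v^\alpha(f)$ equals $\Delta(\alpha)$ times the $i$-th column of $(I-\alpha P(f'))^{-1}$, which is nonnegative and nonzero. Interchanging $f$ and $f'$ therefore reverses the sign of $\Delta$. By Cramer's rule, $\Delta(\alpha)\det(I-\alpha P(f))$ is a polynomial of degree at most $N$.

There are $N2^{N-1}$ unordered pairs $\{f,f'\}$. The functions $\Delta$ that do not vanish identically thus have at most $N^22^{N-1}$ zeros in $[0,1)$ altogether. On each interval that remains when these zeros are removed, all signs are constant, and hence so is the set of optimal policies. By continuity, optimality extends to the endpoints in $[0,1)$.

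(ii) Start with the four sweeps of Lemma 4.1 for $k=2$. Apply part a) of Lemma 4.2 $N-3$ times and then part c). Each of the four sweeps now contains $3\cdot2^{N-3}$ points at which pairwise different policies are selected. Apply Lemma 3.1.1 to all these points, and list them in increasing order.

Neighbouring points in the same sweep have different strictly optimal policies. So do the last point of the second sweep and the first point of the third, because the action in state $N$ differs. Hence at least $4(3\cdot2^{N-3}-1)+1=3\cdot2^{N-1}-3$ neighbouring pairs cannot lie in a common optimal interval. $\square$

*Remarks.* i) All our lower bounds rest on finitely many strict inequalities. They survive small changes of the data, which can therefore be taken rational. Since the transition probabilities in Lemma 3.1.1 are positive, the bounds also hold if optimality is required for one initial state only.

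ii) Policies correspond to the feasible bases of the linear program in [6]. By Theorem 4.4(ii), the parametric procedure of [6] can need more pivot steps than there are feasible bases, even for interest rates between 5% and 6%.

iii) With two actions per state, a policy that is never strictly optimal can be found from one linear system. The $N$ vectors $(p_{i1j}-p_{i0j})_{j\in E}$ have component sum zero. So there is a $\lambda\ne0$ with $\sum_i\lambda_i(p_{i1j}-p_{i0j})=0$ for all $j$, and we may assume $\sum_i\lambda_i(r_{i1}-r_{i0})\ge0$. Take $f(i)=0$ if $\lambda_i>0$ and $f(i)=1$ otherwise. If $f$ were strictly greedy for some $x$, then combining its inequalities with the weights $\lambda_i$ would give $\sum_i\lambda_i(r_{i1}-r_{i0})<0$.

iv) One state without a choice removes the obstruction. If $N\ge2$ and action 0 is deleted from state $N$ in the model of Theorem 3.2.1, then every remaining policy is strictly optimal for some discount factor.

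v) Suppose that $\alpha$ is fixed and the rewards depend linearly on one parameter. The breakpoints of the value are then vertices of a polyhedron in $\mathbb R^{N+1}$ defined by $kN$ inequalities. By the upper bound theorem (McMullen [10]) there are $O(k^{\lfloor(N+1)/2\rfloor})$ of them for fixed $N$. For even $N\ge4$, Theorem 4.3 exceeds this by a factor of order $k$. The discount factor can thus produce more changes of policy than any linear variation of the rewards in a model of the same size.

vi) Three questions remain open. For fixed $N\ge5$, the exponent of $k$ in the maximum of $L$ is only located between $\lfloor N/2\rfloor+1$ and $N-1$. The bounds of Theorem 4.4 differ by a factor of order $N^2$. Finally, we do not know whether $2^N-1$ policies can occur within an arbitrarily prescribed $J$; the proof of Theorem 4.4(ii) gives three quarters of all policies.

## References

1. Amenta N, Ziegler GM (1999) Deformed products and maximal shadows of polytopes. Contemp Math 223:57–90
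2. Blackwell D (1962) Discrete dynamic programming. Ann Math Statist 33:719–726
3. Bulavka D, Goodarzi A, Tancer M (2021) Optimal bounds for the colorful fractional Helly theorem. In: Proc 37th International Symposium on Computational Geometry, LIPIcs 189
4. Derman C (1970) Finite state Markovian decision processes. Academic Press, New York
5. Feinberg EA, He G (2026) Differential properties of objective and value functions for discounted Markov decision processes with finite state and action sets. arXiv:2610.39326
6. Hordijk A, Dekker R, Kallenberg LCM (1985) Sensitivity-analysis in discounted Markovian decision problems. OR Spektrum 7:143–151
7. Howard R (1960) Dynamic programming and Markov processes. MIT Press, Cambridge, MA
8. Klee V, Minty GJ (1972) How good is the simplex algorithm? In: Shisha O (ed) Inequalities III. Academic Press, New York, pp 159–175
9. Lehrer E, Solan E, Solan ON (2015) The value functions of Markov decision processes. arXiv:1511.02377
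10. McMullen P (1970) The maximum numbers of faces of a convex polytope. Mathematika 17:179–184
11. Montúfar G, Pascanu R, Cho K, Bengio Y (2014) On the number of linear regions of deep neural networks. In: Advances in Neural Information Processing Systems 27
12. Montúfar G, Ren Y, Zhang L (2022) Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. SIAM J Appl Algebra Geom 6:618–649
13. Murty KG (1980) Computational complexity of parametric linear programming. Math Prog 19:213–219
14. Smallwood RD (1966) Optimum policy regions for Markov processes with discounting. Oper Res 14:658–669
15. Tasdighi Kalat S, Sankaranarayanan S, Trivedi A (2024) What is your discount factor? In: Proc QEST+FORMATS 2024
16. Wegner G (1975) d-collapsing and nerves of families of convex sets. Arch Math 26:317–321
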